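# The Bootstrap Maximum Test for Comparing Large Gaussian Covariance Matrices Is Optimal up to a Sharp Factor $(\log p)^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Summary.** Chang, Zhou, Zhou and Wang proposed a bootstrap maximum test for the equality of two $p\times p$ covariance matrices that is valid under arbitrary dependence. We determine how far its power can be improved at a given dependence structure. The data are Gaussian, the two sample sizes are comparable and exceed a large multiple of $\log^5p$, and separation is measured by the largest standardized entrywise difference. We prove a lower bound, in terms of Gaussian width, that holds at every covariance matrix and even for tests that know this matrix. The separation needed by the bootstrap test always lies within a factor of order $(\log p)^{1/4}$ of the optimum. This factor is attained: at an explicit positive definite matrix, a new data-driven test gains all of it. More generally, we find the joint range of the two separations up to constants. We also show that the usual rate $\{(\log p)/n\}^{1/2}$ is unimprovable exactly when polynomially many variables have pairwise correlations bounded away from $\pm1$.

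## 1. Introduction

Changes in the co-regulation of genes are often sought by comparing the covariance matrices $\Sigma_1$ and $\Sigma_2$ of two populations. Genes in one pathway can be very highly correlated, and the strength of this dependence varies between gene sets. A guarantee of optimality is therefore most useful when it concerns the dependence structure at hand.

Li and Chen (2012) developed a quadratic test for high-dimensional covariance matrices. Cai, Liu and Xia (2013) used the largest standardized entrywise difference and showed that the rate $\{(\log p)/n\}^{1/2}$ is minimax. Chang, Zhou, Zhou and Wang (2017; CZZW hereafter) calibrated that statistic by a multiplier bootstrap, which removes all structural assumptions. The approximations that control the size of such tests have since been sharpened considerably (Chernozhukov et al., 2022, 2026).

Less is known about power. The optimality of the CZZW test rests on the lower bound of Cai, Liu and Xia, which concerns the worst covariance matrix. The lower bounds of Cai and Ma (2013), Berthet and Rigollet (2013) and Chen, Qiu and Zhang (2023) also perturb the identity or another specially structured matrix. Shu and Zhu (2026) combine bootstrap calibration with null-preserving transformations, and it is natural to ask how much any such modification can gain. The influence of geometry on detection has been studied for Gaussian *means* by Addario-Berry et al. (2010), Wei and Wainwright (2020) and Abdalla, Paouris and Vershynin (2026). Covariances behave differently, as Remark 2 explains.

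We ask how much better than the CZZW test any test can be when $\Sigma_1=\Sigma$ is a given matrix. Let $\rho_1$ be the standardized separation that their test needs, and let $\rho_0$ be the separation needed by the best test that knows $\Sigma$. For Gaussian samples of comparable sizes $n\gtrsim\log^5p$, we show that the pairs that occur are, up to constants, exactly those with

$$1\le\rho_0\le\rho_1\le(\log p)^{1/2},\qquad \rho_0\ge\frac{\rho_1^2}{(\log p)^{1/2}}.\tag{1.1}$$

In particular, the largest value of $\rho_1/\rho_0$ is of order $(\log p)^{1/4}$. To our knowledge, both the last inequality in (1.1) and its sharpness are new.

Section 2 defines the separation radius, introduces a new test and states the general bounds. Section 3 constructs matrices that attain them. Section 4 discusses the scope of the results. Proofs are given in Section 5.

## 2. Separation radii and a new testing procedure

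### 2.1 The $L_\infty$-statistic and its separation radius

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples from $N(\mu_1,\Sigma_1)$ and $N(\mu_2,\Sigma_2)$ in $\mathbb R^p$, where $\Sigma_j=(\sigma_{j,kl})$. The product of the centred coordinates $k$ and $l$ has variance $s_{j,kl}=\sigma_{j,kk}\sigma_{j,ll}+\sigma_{j,kl}^2$. Put

$$\nu_{kl}^2=\frac{s_{1,kl}}n+\frac{s_{2,kl}}m,\qquad \delta_{kl}=\frac{\sigma_{1,kl}-\sigma_{2,kl}}{\nu_{kl}},\qquad\delta(\Sigma_1,\Sigma_2)=\max_{k\le l}|\delta_{kl}|.$$

Let $\hat\sigma_{1,kl}$ and $\hat s_{1,kl}$ be the empirical mean and variance, with divisor $n$, of $x_{i,kl}=(X_{ik}-\bar X_k)(X_{il}-\bar X_l)$. Define $y_{j,kl}$, $\hat\sigma_{2,kl}$ and $\hat s_{2,kl}$ likewise, and let $\hat\nu_{kl}^2=\hat s_{1,kl}/n+\hat s_{2,kl}/m$. With independent $N(0,1)$ multipliers $g_i$, set

$$\hat t_{kl}=\frac{\hat\sigma_{1,kl}-\hat\sigma_{2,kl}}{\hat\nu_{kl}},\qquad
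\hat t^\dagger_{kl}=\frac{n^{-1}\sum_ig_i(x_{i,kl}-\hat\sigma_{1,kl})-m^{-1}\sum_jg_{n+j}(y_{j,kl}-\hat\sigma_{2,kl})}{\hat\nu_{kl}}.$$

The CZZW test $\Psi$ rejects $H_0:\Sigma_1=\Sigma_2$ when $\max|\hat t_{kl}|>c_\alpha$, where $c_\alpha$ is the conditional upper $\alpha$-quantile of $\max|\hat t^\dagger_{kl}|$. Theorem 2 of CZZW gives consistency when $\delta\ge\gamma(\log p)^{1/2}$ with $\gamma>2$.

Fix $\alpha,\beta\in(0,1/4]$. The *separation radius* of a test $\phi$ at $\Sigma$ is

$$\rho(\phi,\Sigma)=\inf\{r>0:\ \mathbb P_{\Sigma,\Sigma_2}(\phi\text{ rejects})\ge1-\beta\text{ for all means and all }\Sigma_2\text{ with }\delta(\Sigma,\Sigma_2)\ge r\}.$$

The *oracle radius* $\rho_*(\Sigma)$ is the infimum of $\rho(\phi,\Sigma)$ over all tests that reject with probability at most $2\alpha$ when both samples come from $N(0,\Sigma)$. Such tests may depend on $\Sigma$ and need not be valid under any other null. The factor 2 admits tests, such as $\Psi$, whose level is only approximately $\alpha$.

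### 2.2 A new testing procedure

When the variables are nearly determined by a few factors, one can compare the covariances of the factors by a quadratic statistic and apply a maximum statistic only to the residuals. The gain comes from weighting the factors suitably.

Let $L=\log(50p)$ and $d=\lceil L\rceil+3$. Write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_p$ for the standard basis. A *factorization* consists of a matrix $B\in\mathbb R^{d\times p}$ with at most $d$ nonzero columns, together with vectors $a_1,\dots,a_p\in\mathbb R^d$. Its residual vectors are $r_k=e_k-B^{\mathsf T}a_k$. We call it *$j$-admissible for $\Sigma$* if

$$|a_k|^2\le j\sigma_{kk}\quad\text{and}\quad r_k^{\mathsf T}\Sigma r_k\le j^2\sigma_{kk}/L\qquad(1\le k\le p).$$

Let $u(\Sigma)$ be the infimum of the Frobenius norm $\|B\Sigma B^{\mathsf T}\|_F$ over 1-admissible factorizations, with $\inf\emptyset=\infty$.

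Put $N=\lfloor\min(n,m)/6\rfloor$. Differences of disjoint pairs of observations, divided by $\sqrt2$, give independent vectors $X'_1,\dots,X'_{3N}\sim N(0,\Sigma_1)$ and $Y'_1,\dots,Y'_{2N}\sim N(0,\Sigma_2)$. The test $\Phi$ proceeds as follows.

(I) Compute $\tilde\Sigma=N^{-1}\sum_{i>2N}X_i'X_i'^{\mathsf T}$. If no factorization is 2-admissible for $\tilde\Sigma$, accept $H_0$. Otherwise choose one for which $\tilde u=\|B\tilde\Sigma B^{\mathsf T}\|_F$ is within 1 of the infimum. The problem is semialgebraic, so this choice can be made measurable.

(II) Let $\hat\Delta_1$ and $\hat\Delta_2$ be the averages of $X_i'X_i'^{\mathsf T}-Y_i'Y_i'^{\mathsf T}$ over $i\le N$ and over $N<i\le2N$, respectively. Compute

$$Q=\operatorname{tr}(B\hat\Delta_1B^{\mathsf T}B\hat\Delta_2B^{\mathsf T}),\qquad
R=\max_{k,l}\frac{\max(|r_k^{\mathsf T}\hat\Delta_1e_l|,\ |r_k^{\mathsf T}\hat\Delta_1r_l|)}{(\tilde\sigma_{kk}\tilde\sigma_{ll})^{1/2}}.$$

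(III) Reject if $Q>K(1+\tilde u)^2/N$ or $R>K/\sqrt N$, where $K$ is a sufficiently large constant depending only on $\alpha$.

The statistic $Q$ is a weighted, split-sample relative of the statistic of Li and Chen (2012). The test uses no knowledge of $\Sigma_1$ or $\Sigma_2$.

### 2.3 Theoretical properties

We use the following conditions.

**(A1)** The samples are Gaussian, and all covariance matrices have positive diagonal entries.

**(A2)** $\kappa^{-1}\le n/m\le\kappa$ for a constant $\kappa$.

**(A3)** $p\ge50$ and $n\ge C_0L^5$, where $C_0=C_0(\alpha,\beta,\kappa)$ is sufficiently large.

No structure is imposed on the matrices, which may be singular. For large samples with $p\ge 50$, Condition (A3) covers the range $\log p=o(n^{1/7})$ in which CZZW establish the size of their test. Throughout, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $\alpha,\beta,\kappa$.

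For $X\sim N(0,\Sigma)$ and a nonempty set $S\subseteq\{1,\dots,p\}$, define the Gaussian widths

$$w_S(\Sigma)=\mathbb E\max_{k\in S}\frac{|e_k^{\mathsf T}X|}{\sigma_{kk}^{1/2}},\qquad w(\Sigma)=w_{\{1,\dots,p\}}(\Sigma).$$

They lie between $(2/\pi)^{1/2}$ and $(2L)^{1/2}$. Our first result limits the power of every test at every matrix.

**Theorem 1.** *Assume (A1) and $m\ge L$. For every $\Sigma$ and every nonempty $S$,*

$$\rho_*(\Sigma)\ge\frac1{60(3+2m/n)^{1/2}}\cdot\frac{w_S(\Sigma)^2}{\{\log(50|S|)\}^{1/2}}.$$

*In particular, if (A2) also holds, then $\rho_*(\Sigma)\ge c\max\{1,\ w(\Sigma)^2/\sqrt L\}$.*

**Remark 1.** The proof needs a prior for an arbitrary $\Sigma$, with no independence or symmetry available. We draw a Gaussian vector, record which signed coordinate is largest, and plant a spike along the conditional mean of the vector given that record. This conditional mean retains the Gaussian width, while Jensen's inequality controls the overlap of two independent copies.

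Next we bound the radii of the two tests. For Gaussian data, Theorem 2 replaces the order $(\log p)^{1/2}$ in the power guarantee of CZZW by $w(\Sigma)$.

**Theorem 2.** *Under (A1)–(A3), $\Psi$ has size at most $2\alpha$ over all Gaussian nulls, and $\rho(\Psi,\Sigma)\le Cw(\Sigma)$ for every $\Sigma$.*

**Theorem 3.** *Under (A1)–(A3), $\Phi$ has size at most $\alpha$ over all Gaussian nulls, and $\rho(\Phi,\Sigma)\le C\{1+u(\Sigma)\}$ for every $\Sigma$.*

Together, Theorems 1 and 2 give

$$c\le\rho_*(\Sigma)\le\rho(\Psi,\Sigma)\le C\sqrt L,\qquad\rho_*(\Sigma)\ge c\,\rho(\Psi,\Sigma)^2/\sqrt L.\tag{2.1}$$

They also identify the matrices at which the usual rate cannot be improved.

**Corollary 1.** *Consider a sequence of problems satisfying (A1)–(A3), with $p\to\infty$. The following are equivalent:*

1. *$\liminf\rho_*(\Sigma)/(\log p)^{1/2}>0$;*
2. *$\liminf\rho(\Psi,\Sigma)/(\log p)^{1/2}>0$;*
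3. *there are $b>0$ and $\bar r<1$ such that, eventually, some set of at least $p^b$ variables has all pairwise correlations in $[-\bar r,\bar r]$.*

For example, the block model M1 and the slowly decaying model M2 in the simulations of CZZW satisfy the third statement with $b=1$.

**Remark 2.** The analogue of Corollary 1 for means is false. Choose $p$ unit vectors spanning $\mathbb R^D$, with $D=O(\log p)$ and pairwise inner products in $[-1/2,1/2]$. Let them be the rows of $V$, and observe $N(\mu,VV^{\mathsf T}/n)$. A mean outside the range of $V$ is detected almost surely. If $\mu=V\vartheta$, then $\|\mu\|_\infty\le|\vartheta|$, so a chi-squared test detects $\|\mu\|_\infty\ge C(\log p)^{1/4}/\sqrt n$. For covariances at the same matrix, Theorem 1 shows that the order $(\log p)^{1/2}/\sqrt n$ is necessary.

## 3. Covariance structures attaining the bounds

We now show that (2.1) contains every constraint on the two radii. Take any numbers satisfying

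$$1\le\rho_0\le\rho_1\le\sqrt L,\qquad\rho_0\ge\rho_1^2/\sqrt L,\tag{3.1}$$

and set

$$D=\lceil\rho_1^4/(4\rho_0^2)\rceil,\qquad\lambda=\rho_0^2/\rho_1^2,\qquad\tau=1/(2L^2).$$

Then $\lambda\le1$, $\lambda D\asymp\rho_1^2$, $\lambda^2D\asymp\rho_0^2$ and $D\le L/4+1$. For $p\ge50$, the last bound gives $2+D+2^D\le p$.

Let $\xi_*,\xi_0,\xi_1,\dots,\xi_D$ be independent $N(0,1)$ variables. Form a $p$-vector with the following coordinates, in order:

- the two variables $\xi_*$ and $\xi_0$;
- the $D$ variables $(\xi_0+\sqrt\lambda\,\xi_i)/\sqrt{1+\lambda}$;
- the $2^D$ variables $\big(\xi_0+\sqrt{\lambda/D}\sum_{i=1}^D\epsilon_i\xi_i\big)/\sqrt{1+\lambda}$, for $\epsilon\in\{\pm1\}^D$;
- copies of $\xi_0$ in all remaining positions.

Let $\Sigma^0$ be its covariance matrix, and put $\Sigma^\star=\Sigma^0+\tau I_p$. This positive definite matrix describes one isolated variable and one block, which has a strong common factor and $D$ further factors.

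**Theorem 4.** *Under (A1)–(A3), for every pair satisfying (3.1),*

$$\rho(\Psi,\Sigma^\star)\asymp w(\Sigma^\star)\asymp\rho_1,\qquad\rho_*(\Sigma^\star)\asymp\rho(\Phi,\Sigma^\star)\asymp\rho_0.$$

**Corollary 2.** *Under (A1)–(A3),*

$$\sup_\Sigma\frac{\rho(\Psi,\Sigma)}{\rho_*(\Sigma)}\ \asymp\ \sup_\Sigma\frac{\rho(\Psi,\Sigma)}{\rho(\Phi,\Sigma)}\ \asymp\ (\log p)^{1/4}.$$

The extreme case is $(\rho_1,\rho_0)=(L^{1/4},1)$. There $\Phi$ detects every alternative with an entry of $\Sigma_1-\Sigma_2$ of size $C/\sqrt n$, which is the parametric rate. For large $p$, the test $\Psi$ fails to reach power $1-\beta$ against a change of size $c(\log p)^{1/4}/\sqrt n$ in a single variance.

## 4. Conclusion and discussion

Under (A1)–(A3), the CZZW test is rate optimal at every matrix that has polynomially many variables with correlations bounded away from $\pm1$. At other matrices its radius can be improved by at most a factor of order $(\log p)^{1/4}$. The largest improvement is achieved without knowing the covariance matrix.

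The results concern orders of magnitude. They do not give sharp constants or a formula for $\rho_*(\Sigma)$ at every $\Sigma$. As in the power theorem of CZZW, alternatives are restricted only through $\delta$; those used for Theorem 1 are rank-one perturbations and need not be sparse. The lower bound applies to any model containing the Gaussian laws, whereas our upper bounds use Gaussianity. Finally, step (I) of $\Phi$ searches over subsets of variables, and we do not claim that it is computationally efficient.

## 5. Supplementary materials: proofs

Put $\eta=\min(\alpha,\beta)/10$. The constants below do not depend on $C_0$, which is chosen last. Standard Gaussian inequalities, Bernstein's inequality and the singular value bounds used below can be found in Vershynin (2018) and Boucheron, Lugosi and Massart (2013).

### 5.1 Proof of Theorem 1

Rescaling the coordinates of both samples, we may assume $\sigma_{kk}=1$. Write $\Sigma=VV^{\mathsf T}$, where $V$ has unit rows $v_1^{\mathsf T},\dots,v_p^{\mathsf T}$. Let $w=w_S(\Sigma)$, $L_S=\log(50|S|)$ and $\mathcal V=\{\pm v_k:k\in S\}$.

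*Step 1: the prior.* Let $g\sim N(0,I_p)$ and $M=\max_{v\in\mathcal V}\langle g,v\rangle$. Let $J\in\mathcal V$ be the almost surely unique maximizer. Define

$$\pi_v=\mathbb P(J=v),\qquad z_v=\mathbb E(g\mid J=v).$$

Then $\langle z_J,J\rangle=\mathbb E(M\mid J)$ is nonnegative and has mean $w$. Its second moment is at most $\mathbb EM^2\le w^2+1$, by the Gaussian Poincaré inequality. Since $w^2\ge2/\pi$, the Paley–Zygmund inequality gives

$$\mathbb P(\langle z_J,J\rangle\ge w/2)\ge\frac{w^2}{4(w^2+1)}\ge\frac1{4+2\pi}>0.09.$$

Jensen's inequality gives $\pi_ve^{|z_v|^2}\le\mathbb Ee^{\langle g,z_v\rangle}=e^{|z_v|^2/2}$. Hence $|z_v|^2\le2\log(1/\pi_v)$, which is the classical Gaussian level-one inequality. Moreover, $\mathbb P\{\pi_J<1/(50|S|)\}\le0.04$, because $|\mathcal V|\le2|S|$. The set

$$\mathcal G=\{v\in\mathcal V:\ \langle z_v,v\rangle\ge w/2,\ |z_v|^2\le2L_S\}$$

therefore satisfies $\mathbb P(J\in\mathcal G)\ge1/20$. Let $\Pi$ be the law of $J$ given $J\in\mathcal G$. For $v\in\mathcal G$ put

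$$\Sigma_v=V(I+\theta z_vz_v^{\mathsf T})V^{\mathsf T},\qquad\theta=\frac1{15(mL_S)^{1/2}}.$$

Since $m\ge L_S$, we have $\theta|z_v|^2\le2/15$.

*Step 2: separation.* If $v=\pm v_k\in\mathcal G$, the $k$th diagonal entry of $\Sigma_v$ is $1+\theta\langle z_v,v\rangle^2$, which lies in $[1+\theta w^2/4,\ 17/15]$. Thus

$$\delta(\Sigma,\Sigma_v)\ge\frac{\theta w^2/4}{(2/n+3/m)^{1/2}}=\frac{w^2}{60\{(3+2m/n)L_S\}^{1/2}}.\tag{5.1}$$

*Step 3: indistinguishability.* Take both means to be zero. The first sample has the same law under the null and under all these alternatives. The second sample is the image under $V$ of a sample from $P_0=N(0,I)^{\otimes m}$ or from $P_v=N(0,I+\theta z_vz_v^{\mathsf T})^{\otimes m}$. It suffices to compare $P_0$ with $\bar P=\int P_v\,d\Pi(v)$.

The usual Gaussian integral for rank-one spikes, as in Berthet and Rigollet (2013), gives

$$\int\frac{dP_v}{dP_0}\frac{dP_{v'}}{dP_0}\,dP_0=(1-\theta^2\langle z_v,z_{v'}\rangle^2)^{-m/2}\le\exp(m\theta^2\langle z_v,z_{v'}\rangle^2).$$

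The inequality holds because $\theta^2\langle z_v,z_{v'}\rangle^2\le1/2$.

Fix $v'\in\mathcal G$. The function $F(z)=\exp(m\theta^2\langle z,z_{v'}\rangle^2)-1$ is nonnegative and convex, and $m\theta^2|z_{v'}|^2\le2/225$. Since $z_J=\mathbb E(g\mid J)$,

$$\int F(z_v)\,d\Pi(v)\le20\,\mathbb EF(z_J)\le20\,\mathbb EF(g)\le20\{(1-4/225)^{-1/2}-1\}<\tfrac14.$$

Integrating over $v'$ gives $\chi^2(\bar P,P_0)<1/4$. The total variation distance is at most $\frac12(\chi^2)^{1/2}$, and so is less than $1/4$.

Any test allowed in the definition of $\rho_*$ therefore has average power below $2\alpha+1/4\le1-\beta$. Its power is below $1-\beta$ at some $\Sigma_v$, and (5.1) proves the bound. The last assertion follows by taking $|S|=1$ and $|S|=p$. ∎

### 5.2 A lemma on the bootstrap test

We use three known results.

**(F1)** If $U_i$ are i.i.d. and centred, with $\mathbb E\exp(|U_i/b|^{1/2})\le2$, then for $t\ge1$,
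$$\mathbb P\Big\{\Big|n^{-1}\sum_{i\le n}U_i\Big|>Cb\big(\sqrt{t/n}+t^2/n\big)\Big\}\le2e^{-t}$$
(Kuchibhotla and Chakrabortty, 2022, Theorem 3.1).

**(F2)** Let $Z,Z'\in\mathbb R^q$ be centred Gaussian vectors with unit variances, whose covariances differ entrywise by at most $\varepsilon$. Then:

- $|\mathbb E\|Z\|_\infty-\mathbb E\|Z'\|_\infty|\le C\{\varepsilon\log(2q)\}^{1/2}$ (Chatterjee, 2005).
- The Kolmogorov distance between $\|Z\|_\infty$ and $\|Z'\|_\infty$ is at most $C\sqrt\varepsilon\log(2q)$ (Chernozhukov et al., 2022, Proposition 2.1).
- $\|Z\|_\infty$ lies in any given interval of length $t$ with probability at most $Ct\{\log(2q)\}^{1/2}$ (Nazarov's inequality; Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1).

**(F3)** Let $U=n^{-1/2}\sum_{i\le n}U_i\in\mathbb R^q$ have unit variances, where the $U_i$ are independent and centred with $\mathbb E\exp(|U_{ij}|/b)\le2$. Let $Z$ be centred Gaussian with the same covariance. The Kolmogorov distance between $\|U\|_\infty$ and $\|Z\|_\infty$ is at most $C_b\{\log^5(2qn)/n\}^{1/4}$ (Chernozhukov et al., 2022, Theorem 2.1).

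The test $\Psi$ is location invariant, so take both means to be zero. Define

$$U_{kl}=\nu_{kl}^{-1}\Big\{n^{-1}\sum_i(X_{ik}X_{il}-\sigma_{1,kl})-m^{-1}\sum_j(Y_{jk}Y_{jl}-\sigma_{2,kl})\Big\}.$$

These variables have mean zero and variance one. Let $Z=(Z_{kl})$ be centred Gaussian with the same covariance as $(U_{kl})$. Put $W=\mathbb E\|Z\|_\infty$ and $\varepsilon=(L/n)^{1/2}$.

**Lemma 1.** *Assume (A1)–(A3). For any $\Sigma_1,\Sigma_2$ there is an event $\mathcal E$ of probability at least $1-\eta$ on which*

$$|\hat t_{kl}-\delta_{kl}-U_{kl}|\le C\varepsilon|\delta_{kl}|+CL/\sqrt n\ \text{ for all }k,l,\qquad|c_\alpha-W|\le C.\tag{5.2}$$

*Moreover, with $I_0=\{(k,l):\delta_{kl}=0\}$,*

$$\mathbb P\{|\hat t_{kl}|>c_\alpha\text{ for some }(k,l)\in I_0\}\le2\alpha.\tag{5.3}$$

*Proof.* Standardize each sample by its own population variances. Let $\mathcal E$ be the event that, in both samples, the average of every monomial of degree at most four in the standardized coordinates is within $C\varepsilon$ of its expectation. There are at most $(p+1)^4$ monomials, and $L^3\le n$. Hence (F1), with $t$ a large multiple of $L$, gives $\mathbb P(\mathcal E)\ge1-\eta$.

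Work on $\mathcal E$. The empirical covariance of $x_{i,kl}$ and $x_{i,k'l'}$ is a fixed polynomial in sample moments of degree at most four. It is therefore within $C\varepsilon(\sigma_{1,kk}\sigma_{1,ll}\sigma_{1,k'k'}\sigma_{1,l'l'})^{1/2}$ of its population value. The same holds for the second sample. Since $s_{j,kl}\ge\sigma_{j,kk}\sigma_{j,ll}$, we obtain

$$|\hat\nu_{kl}/\nu_{kl}-1|\le C\varepsilon,\qquad|U_{kl}|\le C\sqrt L,\qquad\frac{|\bar X_k\bar X_l|+|\bar Y_k\bar Y_l|}{\nu_{kl}}\le\frac{CL}{\sqrt n}.$$

These bounds prove the first part of (5.2).

Given the data, $\hat t^\dagger$ is Gaussian with unit variances. On $\mathcal E$ its covariance is entrywise within $C\varepsilon$ of that of $Z$. By (F2), the conditional mean of $\|\hat t^\dagger\|_\infty$ is within $C(\varepsilon L)^{1/2}\le C$ of $W$. Its conditional variance is at most 1 by the Poincaré inequality. Chebyshev's inequality then gives the second part of (5.2).

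For (5.3), assume $I_0\ne\emptyset$ and choose $x$ with $\mathbb P(\max_{I_0}|Z_{kl}|>x)=\alpha+2\eta$. On $\mathcal E$, the Kolmogorov bound in (F2) is $C(L^5/n)^{1/4}\le\eta$, so $c_\alpha\ge x$. By (5.2), the probability in (5.3) is at most

$$\eta+\mathbb P\Big(\max_{I_0}|U_{kl}|>x-CL/\sqrt n\Big).$$

Condition (A2) and the bound $s_{j,kl}\ge\sigma_{j,kk}\sigma_{j,ll}$ allow us to apply (F3) to the $n+m$ summands with $b\le C$. Its error is at most $\eta$ under (A3). Removing the shift $CL/\sqrt n$ costs at most $CL^{3/2}/\sqrt n\le\eta$, by (F2). The total is at most $\alpha+5\eta\le2\alpha$. ∎

### 5.3 Proof of Theorem 2

The size bound is (5.3). For the power, let $\Sigma_1=\Sigma$ and write $\delta=\delta(\Sigma_1,\Sigma_2)$.

We first bound $W$. Let $v_{j,1},\dots,v_{j,p}$ be unit vectors whose Gram matrix is the correlation matrix of $\Sigma_j$. Let $G_1,G_2$ be independent matrices with i.i.d. $N(0,1)$ entries. By Isserlis' formula, $Z$ can be represented as

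$$Z_{kl}=\sum_{j=1}^2\omega_{j,kl}\,\frac{v_{j,k}^{\mathsf T}(G_j+G_j^{\mathsf T})v_{j,l}}{\sqrt2},\qquad\omega_{j,kl}=\frac{(\sigma_{j,kk}\sigma_{j,ll}/n_j)^{1/2}}{\nu_{kl}}\le1,$$

where $(n_1,n_2)=(n,m)$. For a set $\mathcal V$ of unit vectors, the Chevet–Gordon inequality states that $\mathbb E\max_{x,y\in\mathcal V}x^{\mathsf T}Gy\le2\,\mathbb E\max_{x\in\mathcal V}\langle g,x\rangle$. Applying it to $\{\pm v_{j,k}\}_k$ gives

$$W\le3\{w(\Sigma_1)+w(\Sigma_2)\}.\tag{5.4}$$

Next we claim that

$$w(\Sigma_2)\le w(\Sigma_1)+1+\delta/100.\tag{5.5}$$

If $\delta\ge150\sqrt L$, this follows from $w(\Sigma_2)\le\sqrt{2L}$. Otherwise $|\sigma_{1,kk}-\sigma_{2,kk}|\le C\varepsilon\max_j\sigma_{j,kk}$, so corresponding variances have ratio $1+O(\varepsilon)$. It follows that $|\sigma_{1,kl}-\sigma_{2,kl}|\le C\varepsilon(\sigma_{1,kk}\sigma_{1,ll})^{1/2}$. The two correlation matrices thus differ entrywise by at most $C\varepsilon$. By (F2), their widths differ by at most $C(\varepsilon L)^{1/2}\le1$. This proves (5.5).

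On $\mathcal E$, equations (5.2), (5.4) and (5.5) give $c_\alpha\le6w(\Sigma)+C+0.03\,\delta$. Choose $(k,l)$ with $|\delta_{kl}|=\delta$. With probability at least $1-2\eta$, the event $\mathcal E$ occurs and $|U_{kl}|\le\eta^{-1/2}$. In that case

$$|\hat t_{kl}|\ge\delta/2-\eta^{-1/2}-1.$$

Since $w(\Sigma)\ge(2/\pi)^{1/2}$, this exceeds $c_\alpha$ once $\delta\ge Cw(\Sigma)$ for a sufficiently large $C$. ∎

### 5.4 Proof of Theorem 3

Write $\Sigma_1=\Sigma$ and $\Delta=\Sigma_1-\Sigma_2$.

*Step 1: the pilot estimate.* Let $\mathcal E_0$ be the event that

$$\tfrac12x^{\mathsf T}\Sigma x\le x^{\mathsf T}\tilde\Sigma x\le2x^{\mathsf T}\Sigma x$$

for every $x$ with at most $d+1$ nonzero entries. The singular values of an $N\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$. Apply this with $t=\sqrt N/5$ on the range of each principal submatrix of order $d+1$. Under (A3) we obtain

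$$\mathbb P(\mathcal E_0^c)\le2p^{d+1}e^{-N/50}\le\eta.$$

Condition on a pilot sample in $\mathcal E_0$. A factorization that is $j$-admissible for one of $\Sigma,\tilde\Sigma$ is $2j$-admissible for the other. In particular, the selected factorization is 4-admissible for $\Sigma$.

The Frobenius norm is monotone on positive semidefinite matrices, so $f:=\|B\Sigma B^{\mathsf T}\|_F\le2\tilde u$. For the same reason, if $u(\Sigma)<\infty$, then step (I) selects a factorization with $\tilde u\le2u(\Sigma)+1$.

*Step 2: moments of $Q$.* Put $\Lambda_j=B\Sigma_jB^{\mathsf T}$, $H=\Lambda_1-\Lambda_2$ and $h=\|H\|_F$. On symmetric matrices, the covariance operator of $B(X_i'X_i'^{\mathsf T}-Y_i'Y_i'^{\mathsf T})B^{\mathsf T}$ is

$$\mathcal C(A)=2\Lambda_1A\Lambda_1+2\Lambda_2A\Lambda_2.$$

Its Hilbert–Schmidt norm is at most $2f^2+2(f+h)^2\le6(f^2+h^2)$. Independence of $\hat\Delta_1$ and $\hat\Delta_2$ gives $\mathbb EQ=h^2$ and

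$$\operatorname{Var}Q=\frac{2\langle H,\mathcal CH\rangle}N+\frac{\|\mathcal C\|_{HS}^2}{N^2}\le\frac{12h^2(f^2+h^2)}N+\frac{36(f^2+h^2)^2}{N^2}.\tag{5.6}$$

*Step 3: size.* Under $H_0$ we have $h=0$. By (5.6) and $f\le2\tilde u$, the statistic $Q$ causes rejection with probability at most $576/K^2$.

The statistic $R$ is the largest absolute value of $2p^2$ averages of centred i.i.d. variables. By 4-admissibility and $\tilde\sigma_{kk}\ge\sigma_{kk}/2$, these variables have sub-exponential norm at most $C/\sqrt L$. Since $N\ge L$, Bernstein's inequality gives

$$\mathbb P(R>K/\sqrt N)\le4p^2e^{-cKL}\qquad(K\ge1),$$

with absolute constants. Choose $K$ so that the two rejection probabilities sum to at most $\alpha/2$. The size is then at most $\alpha/2+\eta\le\alpha$.

*Step 4: power.* Suppose that $\delta(\Sigma,\Sigma_2)\ge C_1\{1+u(\Sigma)\}$. Define

$$\zeta=\max_{k,l}\frac{|\Delta_{kl}|}{(\sigma_{kk}\sigma_{ll})^{1/2}},\qquad h'=\max_{k,l}\frac{\max(|r_k^{\mathsf T}\Delta e_l|,\ |r_k^{\mathsf T}\Delta r_l|)}{(\sigma_{kk}\sigma_{ll})^{1/2}}.$$

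Since $\delta\le\sqrt n\,\zeta$, we have $\sqrt N\zeta\ge cC_1\{1+u(\Sigma)\}$. The identity

$$\Delta_{kl}=a_k^{\mathsf T}Ha_l+r_k^{\mathsf T}\Delta e_l+e_k^{\mathsf T}\Delta r_l-r_k^{\mathsf T}\Delta r_l$$

shows that $\zeta\le4h+3h'$. Hence $h\ge\zeta/7$ or $h'\ge\zeta/7$.

Suppose first that $h\ge\zeta/7$. The threshold for $Q$ is at most $4K\{1+u(\Sigma)\}^2/N$, which is below $h^2/2$ for large $C_1$. Also $f\le4u(\Sigma)+2$, so $(f^2+h^2)/(Nh^2)\le C/C_1^2+1/N$. By (5.6) and Chebyshev's inequality, $Q>h^2/2$ with probability at least $1-\eta$ when $C_1$ and $C_0$ are large.

Suppose instead that $h'\ge\zeta/7$. Let $h'$ be attained by $x=r_k$ and $y\in\{e_l,r_l\}$. By admissibility and the definitions of $\zeta$ and $h'$, for $j=1,2$,

$$x^{\mathsf T}\Sigma_jx\le(16+7h')\sigma_{kk},\qquad y^{\mathsf T}\Sigma_jy\le(16+7h')\sigma_{ll}.$$

Thus $x^{\mathsf T}\hat\Delta_1y/(\sigma_{kk}\sigma_{ll})^{1/2}$ has mean $\pm h'$ and variance at most $C(1+h')^2/N$. For large $C_1$ and $C_0$, its absolute value exceeds $h'/2$ with probability at least $1-\eta$. In that case $R\ge h'/4>K/\sqrt N$.

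In both cases the unconditional power is at least $1-2\eta\ge1-\beta$. ∎

### 5.5 Proof of Theorem 4

*Widths.* Let $S$ index the $2^D$ coordinates labelled by sign vectors. Then

$$w_S(\Sigma^0)=\Big(\frac2\pi\Big)^{1/2}\frac{1+\sqrt{\lambda D}}{\sqrt{1+\lambda}},\qquad w(\Sigma^0)\le2+\sqrt{\lambda D}.$$

Jensen's inequality gives $w_S(\Sigma^\star)\ge w_S(\Sigma^0)/\sqrt{1+\tau}$. The triangle inequality gives $w(\Sigma^\star)\le w(\Sigma^0)+\sqrt{2\tau L}$. Hence, for an absolute constant $c_1\in(0,1)$,

$$c_1\rho_1\le w_S(\Sigma^\star)\le w(\Sigma^\star)\le C\rho_1.$$

Theorem 2 now gives $\rho(\Psi,\Sigma^\star)\le C\rho_1$. Since $\log(50|S|)\le5D$, Theorem 1 gives

$$\rho_*(\Sigma^\star)\ge c\rho_1^2/\sqrt D\ge c\rho_0.$$

*The radius of $\Phi$.* Define $B$ by

$$Bx=\sqrt2\,\big(x_1,\ x_2,\ \sqrt{1+\lambda}\,x_3-x_2,\ \dots,\ \sqrt{1+\lambda}\,x_{D+2}-x_2,\ 0,\dots,0\big)^{\mathsf T}.$$

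It has $D+2\le d$ nonzero columns. It maps the random vector constructed in Section 3 to

$$F=\sqrt2\,(\xi_*,\xi_0,\sqrt\lambda\,\xi_1,\dots,\sqrt\lambda\,\xi_D,0,\dots,0)^{\mathsf T}.$$

Each coordinate of that random vector equals $a_k^{\mathsf T}F$ for some $a_k$ with $|a_k|\le1$. With these choices, $r_k^{\mathsf T}\Sigma^0r_k=0$.

For $k\le D+2$ we have $r_k=0$, and for the copies of $\xi_0$ we have $r_k=e_k-e_2$. For the coordinate labelled by $\epsilon$,

$$r_k=e_k-D^{-1/2}\sum_i\epsilon_ie_{i+2}-\frac{1-D^{-1/2}\sum_i\epsilon_i}{\sqrt{1+\lambda}}\,e_2.$$

In every case $|r_k|^2\le4+2D\le2L$. Therefore $r_k^{\mathsf T}\Sigma^\star r_k=\tau|r_k|^2\le1/L$, and the factorization is 1-admissible for $\Sigma^\star$. Since $\|B\|_F^2\le4+6D$,

$$u(\Sigma^\star)\le2(2+\lambda^2D)^{1/2}+\tau\|B\|_F^2\le C\rho_0.$$

Theorem 3 yields $\rho_*(\Sigma^\star)\le\rho(\Phi,\Sigma^\star)\le C\rho_0$.

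*The radius of $\Psi$.* Take $\Sigma_1=\Sigma^\star$ and $\Sigma_2=\Sigma^\star+te_1e_1^{\mathsf T}$. The separation $\delta$ is continuous in $t$, vanishes at $t=0$ and tends to $\sqrt{m/2}$ as $t\to\infty$. We may therefore choose $t$ with $\delta=c_1\rho_1/4$.

The first variable is independent of the others in both populations. Consequently, the covariance of $(Z_{1l})_{l\ge2}$ is exactly the correlation matrix of variables $2,\dots,p$. Thus $W\ge w_S(\Sigma^\star)\ge c_1\rho_1$.

By Lemma 1, with probability at least $1-2\eta$,

$$|\hat t_{11}|\le c_1\rho_1/2+\eta^{-1/2}+1\qquad\text{and}\qquad c_\alpha\ge c_1\rho_1-C.$$

If $\rho_1$ exceeds a suitable constant $C_2$, these bounds imply $|\hat t_{11}|\le c_\alpha$. All other pairs belong to $I_0$. By (5.3), the power is then at most $2\alpha+2\eta<1-\beta$, and so $\rho(\Psi,\Sigma^\star)\ge c_1\rho_1/4$.

If $\rho_1\le C_2$, the bound $\rho(\Psi,\Sigma^\star)\ge c\rho_1$ follows from (2.1). ∎

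### 5.6 Proofs of the corollaries

*Corollary 1.* The first statement implies the second by (2.1).

Assume the second statement. By Theorem 2, eventually $w(\Sigma)\ge b_0\sqrt L$ for some $b_0>0$. Let $S$ be a maximal set of variables with pairwise correlations in $[-\bar r,\bar r]$. In the notation of Section 5.1, every $v_k$ is within $\{2(1-\bar r)\}^{1/2}$ of some $\pm v_l$ with $l\in S$. Hence

$$w(\Sigma)\le\{2\log(2|S|)\}^{1/2}+2\{(1-\bar r)L\}^{1/2}.$$

Taking $1-\bar r=b_0^2/16$ gives $\log(2|S|)\ge b_0^2L/8$, which proves the third statement.

Finally, if $S$ is as in the third statement, Sudakov's minoration gives $w_S(\Sigma)^2\ge c(1-\bar r)\log|S|$. Theorem 1 then proves the first statement. ∎

*Corollary 2.* By (2.1),

$$\frac{\rho(\Psi,\Sigma)}{\rho_*(\Sigma)}\le C\min\Big\{\rho(\Psi,\Sigma),\ \frac{\sqrt L}{\rho(\Psi,\Sigma)}\Big\}\le CL^{1/4}.$$

Since $\rho(\Phi,\Sigma)\ge\rho_*(\Sigma)$, the same bound holds for the second supremum. Theorem 4 with $(\rho_1,\rho_0)=(L^{1/4},1)$ gives both lower bounds. ∎
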